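\documentclass[12pt]{article}
\usepackage{natbib,times,fullpage,amsmath,amssymb,amsthm,bm,array,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\bpi}{\bm{\pi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Higher-Order Gradient Domination:\\ How Many Derivatives Replace Exploration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small policy gradient certifies near-optimality only up to a distribution
mismatch coefficient and, for restricted policy classes, an approximation error.
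Agarwal, Kakade, Lee and Mahajan showed that the mismatch coefficient survives
when one also looks at the first $H/\log H$ derivatives, where
$H=1/(1-\gamma)$ is the effective horizon. We ask whether any finite number of
derivatives removes both terms, and we determine that number. In every
discounted Markov Decision Process (MDP), the value of every policy is within
$\eps$ of a fixed convex combination of the Taylor polynomials taken at any
other policy, even when the Taylor series diverges. This gives a gradient
domination inequality with constant one for arbitrary policy classes, with no
dependence on the numbers of states and actions. The order that is necessary
and sufficient is not close to the horizon: it is
$\exp\big((\bpi^2/\sqrt8+o(1))\sqrt H\big)\log(1/\eps)$. The lower bound
exhibits a policy that is $\Omega(H)$-suboptimal in its class and at which
exponentially many derivatives, in $\sqrt H$, vanish exactly. We also show
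that order $\widetilde O(H|\Scal|)$ suffices with $|\Scal|$ states, and that no
single order suffices, however large, even with six states.
\end{abstract}

\section{Introduction}

Global guarantees for policy gradient methods usually rest on gradient
domination: if the linear model of the value function promises little
improvement, then little improvement is possible. For the direct
parameterization, \citet[Lemma 4.1]{aklm} state this as
\begin{equation}\label{eq:first}
V^\star(\rho)-V^\pi(\rho)\le\frac{1}{1-\gamma}
\Big\|\frac{d^{\pi^\star}_\rho}{\mu}\Big\|_\infty
\max_{\bar\pi}\,(\bar\pi-\pi)^\top\nabla_\pi V^\pi(\mu).
\end{equation}
The density ratio, called the distribution mismatch coefficient, is typically
infinite when $\mu$ is concentrated on one start state. For restricted policy
classes, bounds of this kind also carry an approximation error.

One may hope that higher derivatives see what the gradient misses. The same
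paper gives a chain MDP in which all derivatives up to order about $H/\log H$
are exponentially small at a poor policy \citep[Proposition 4.1]{aklm}. Here
and below, $H=1/(1-\gamma)$. This example raises three questions that appear
not to have been studied: 1) is there a finite order at which gradient
domination holds with no mismatch coefficient; 2) can the approximation error
be removed at the same time; and 3) what is the smallest such order?

The natural guess is $\widetilde O(H)$. In a finite horizon problem the value
is a polynomial in the policy whose degree is at most the horizon, and a
discounted value is uniformly close to a polynomial of degree
$\widetilde O(H)$. We show that the first two questions have positive answers,
but that this guess is wrong. The order is exponential in $\sqrt H$.

\subsection{Our Contributions}

We replace the linear model in \eqref{eq:first} by the Taylor polynomial of
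order $k$, and write $G_k(\pi)$ for the largest improvement that it predicts
over a policy class $\Pi$. We study the inequality
\begin{equation}\label{eq:dom}
\sup_{\bar\pi\in\Pi}V^{\bar\pi}(\rho)-V^\pi(\rho)\ \le\ \max_{1\le k\le K}G_k(\pi)+\eps .
\end{equation}
All derivatives are exact and are taken under the start distribution $\rho$
itself. Table~\ref{table} lists the results. We print $\bpi=3.14\ldots$ in bold
to distinguish it from a policy.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|>{\centering\arraybackslash}m{6.8cm}|>{\centering\arraybackslash}m{8.2cm}|}
\hline
\textbf{Setting} & \textbf{Order of derivatives}\\ \hline
Tabular class, one order only (Prop.~\ref{prop:single}) & no order suffices\\ \hline
Any class, $|\Scal|$ states (Thm.~\ref{thm:finite}) &
$O\big(H|\Scal|\log(H|\Scal|)+H\log\frac1\eps\big)$ suffices\\ \hline
Any class, any number of states (Thms.~\ref{thm:upper} and \ref{thm:lower}) &
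$\exp\big((\bpi^2/\sqrt8+o(1))\sqrt H\big)\log\frac1\eps$ is necessary and sufficient\\ \hline
Log-linear class, feature norm $B$, comparator at distance $W$ (Thm.~\ref{thm:loglinear}) &
$\exp\big(O(BW\sqrt H)\big)\log\frac1\eps$ suffices\\ \hline
\end{tabular}
\caption{\textbf{Orders needed to certify $\eps$-optimality.} None of the
guarantees involves a distribution mismatch coefficient, a condition number or
an approximation error.}
\label{table}
\end{table}

\paragraph{Tabular case:} The Taylor series of the value function can diverge
at distance $O(1/H)$ from its base point. Nevertheless \eqref{eq:dom} holds
with $K=\infty$ and $\eps=0$, and it holds with $K=\widetilde O(H|\Scal|)$ for
positive $\eps$. The maximum over orders cannot be dropped. In one small MDP a
poor policy globally maximizes its own Taylor polynomial of every odd order,
and in another the same happens for every even order.

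\paragraph{Restricted policy classes:} Our main result gives the smallest $K$
for which \eqref{eq:dom} holds regardless of the size of the MDP, including
the constant in the exponent. The upper bound constructs one probability
distribution over orders, depending only on $\gamma$ and $\eps$, under which
the average Taylor polynomial is accurate on the entire policy space. The
lower bound shows that every real bounded analytic function on a certain
ellipse is, up to scaling and truncation, the value function of a
one-parameter policy class. It holds in an information-theoretic sense: with
$e^{C\sqrt H}$ derivatives, one query determines a near-optimal policy, while
with $e^{c\sqrt H}$ derivatives, deterministic algorithms need a number of
queries that grows linearly with the dimension.

These results concern the information contained in exact derivatives. They do
not give a computationally or statistically efficient algorithm.

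\section{Related Work}

First-order optimality bounds with a mismatch coefficient go back to
\citet{kl} and \citet{sg}. \citet{br} rule out suboptimal stationary points for
classes closed under policy improvement, and \citet{aklm} treat general classes
through a transfer error. \citet{dq} obtain an approximate gradient dominance
property for restricted classes by replacing the gradient with a $k$-step
variant. We keep the objective and its ordinary derivatives. The closest lower
bound is the chain of \citet{aklm}, in which about $H/\log H$ derivatives are
small but nonzero.

Series expansions of Markov chain performance were studied by \citet{cao}.
\citet{tvm} use Taylor polynomials of the value as surrogate objectives, and
prove convergence of the series for policies within $\ell_1$ distance
$(1-\gamma)/\gamma$ of the base policy. Our approximation has no such
restriction. \citet{mm} bound the degree of the value as a rational function of
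the policy, a fact that underlies Theorem~\ref{thm:finite}. Measuring
stationarity by the improvement of a Taylor model follows \citet{cgt}.

Several of our tools are classical. Lemma~\ref{lem:all} is an application of
Pringsheim's theorem. Summing a power series beyond its disc with positive
weights is the idea of the Borel and Mittag-Leffler methods \citep{hardy}, and
we estimate our weights by a contour integral in the manner of
\citet{lindelof}. What we add is a finitely supported set of weights adapted to
a channel of varying width, with the sharp exponent. \citet{tref} quantifies
the exponential cost of analytic continuation along a channel, and \citet{be}
describe the limiting zero distributions of polynomials with positive
coefficients. The proof of Theorem~\ref{thm:finite} uses multipliers of the
kind introduced by \citet{poincare}, and is close in spirit to the one-sided
power sum theorems of \citet{turan}. Our lower bound is a relative of the
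Bernoulli factories of \citet{np}, who showed that analytic functions are the
ones that can be simulated from a coin with exponential tails.
Corollary~\ref{cor:queries} uses a resisting oracle \citep{ny}.

\section{Setting}\label{sec:setting}

We consider a finite MDP $(\Scal,\Acal,P,r,\gamma,\rho)$ with rewards in
$[0,1]$, and use the standard notation $V^\pi$, $Q^\pi$, $A^\pi$ for the value,
action-value and advantage functions of a stationary policy. The discounted
state visitation distribution is $d^\pi_\rho$. Values lie in $[0,H]$.
Throughout, $H\ge2$, $0<\eps\le1/2$, and $O(\cdot)$ hides absolute constants.

\paragraph{Taylor models.} Given policies $\pi$ and $\bar\pi$, let
$\pi_z=(1-z)\pi+z\bar\pi$. Let $P_z$ and $r_z$ be its state transition matrix
and reward vector, and set
\begin{equation}\label{eq:f}
f(z)=\rho^\top(I-\gamma P_z)^{-1}r_z .
\end{equation}
This is a rational function of $z\in\mathbb C$, equal to $V^{\pi_z}(\rho)$ on
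$[0,1]$. The Taylor model of order $k$ at $\pi$ is
\[
V_k^\pi(\bar\pi):=\sum_{j=0}^k\frac{f^{(j)}(0)}{j!}
=\sum_{j=0}^k\frac1{j!}\nabla^j_\pi V^\pi(\rho)[\bar\pi-\pi,\dots,\bar\pi-\pi].
\]

\begin{definition}[Gap of order $k$]
For a policy class $\Pi$ and $\pi\in\Pi$, let
$G_k(\pi):=\sup_{\bar\pi\in\Pi}V_k^\pi(\bar\pi)-V^\pi(\rho)$.
\end{definition}

Note that $G_k\ge0$. For the \emph{tabular} class of all policies, $G_1$ is the
maximum in \eqref{eq:first} with $\mu=\rho$. If $\Pi$ is convex, then $G_k$
involves only derivatives in directions within the class. Examples are state
aggregation and memoryless policies under partial observation.

\begin{remark}(Why not tensor norms?)
The chain example of \citet{aklm} is stated for Euclidean operator norms. In
those norms, all orders can be small at once. Take an integer $H$ and $H$
layers of $4H$ states each, with a uniform start in the first layer. Action
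$a_1$ leads to a uniform state of the next layer, and after the last layer to
an absorbing state with reward $1$. Action $a_0$ leads to another absorbing
state, and all other rewards are $0$. Then
$V^\pi(\rho)=\gamma^HH\prod_i\bar u_i$, where $\bar u_i$ is the mean of
$u_s=\pi(a_1|s)$ over layer $i$. The layer means of a unit vector $v$ satisfy
$\sum_i|\bar v_i|\le1/2$. Hence at $u\equiv1/2$ every derivative tensor has
norm at most $H2^{-H}$, although this policy is $\Omega(H)$-suboptimal.
\end{remark}

\paragraph{The ellipse.} Let $\sigma(z)=|z|+|1-z|$. Its level sets are ellipses
with foci $0$ and $1$. Let $\mathcal C$ be the ellipse $\sigma(z)=1+1/H$.

\begin{lemma}[Analyticity]\label{lem:ellipse}
The matrix $I-\gamma P_z$ is invertible on $E:=\{z:\sigma(z)<1/\gamma\}$, and
$E$ contains $\mathcal C$. For $z\in\mathcal C$ we have $|f(z)|\le2H^2$ and
\begin{equation}\label{eq:R}
\frac1{|z|}\le R_H(|\arg z|),\qquad\text{where}\quad
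R_H(\omega):=\frac{2H+H^2\omega^2}{2H+1}.
\end{equation}
\end{lemma}

\begin{proof}
Both $\|P_z\|_\infty$ and $\|r_z\|_\infty$ are at most $\sigma=\sigma(z)$. So
the Neumann series converges on $E$, and $|f(z)|\le\sigma/(1-\gamma\sigma)$. On
$\mathcal C$ we have $\gamma\sigma=1-1/H^2$, which gives the bound on $f$. The
polar equation of the ellipse is $1/|z|=2(\sigma-\cos\omega)/(\sigma^2-1)$,
where $\omega=\arg z$. Now use $1-\cos\omega\le\omega^2/2$.
\end{proof}

We record that
\begin{equation}\label{eq:tip}
R_H\Big(\frac1{2H}\Big)=1-\frac{3}{4(2H+1)}\le1-\frac1{4H}.
\end{equation}

\paragraph{Averaging over orders.} We call $p(\lambda)=\sum_{k\le K}p_k\lambda^k$
a \emph{probability polynomial} if all $p_k\ge0$ and $p(1)=1$. Our finite order
upper bounds all start from the following identity.

\begin{lemma}[Averaging identity]\label{lem:avg}
For a probability polynomial $p$,
\[
V^{\bar\pi}(\rho)-\sum_kp_kV_k^\pi(\bar\pi)
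=\big(\operatorname{Res}_{z=0}+\operatorname{Res}_{z=1}\big)\frac{f(z)\,p(1/z)}{z(z-1)} .
\]
\end{lemma}

\begin{proof}
The residue at $1$ is $f(1)$. Since $f(z)/(1-z)=\sum_kV_k^\pi(\bar\pi)z^k$ near
$0$, the residue of $f(z)z^{-k-1}/(z-1)$ at $0$ is $-V_k^\pi(\bar\pi)$.
\end{proof}

\section{Warmup: The Tabular Case}\label{sec:tabular}

\subsection{Gradient Domination with All Orders}

The sequence $V_k^\pi(\bar\pi)$ may diverge exponentially fast. The next lemma
shows that it cannot stay below the true value by a fixed margin.

\begin{lemma}[Gradient domination with all orders]\label{lem:all}
For all policies $\pi$ and $\bar\pi$, we have
$V^{\bar\pi}(\rho)\le\sup_kV_k^\pi(\bar\pi)$. In particular, for the tabular
class, $V^\star(\rho)-V^\pi(\rho)\le\sup_kG_k(\pi)$.
\end{lemma}

\begin{proof}
Suppose the supremum $v$ is finite. The rational function
\[
g(z)=\frac{v-f(z)}{1-z}=\sum_k\big(v-V_k^\pi(\bar\pi)\big)z^k
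\]
has nonnegative Taylor coefficients. Pringsheim's theorem states that such a
series, if its radius of convergence $t$ is finite, is singular at $z=t$
\citep[Theorem IV.6]{fs}. By Lemma~\ref{lem:ellipse}, $g$ has no singularity in
$[0,1)$, so the series converges there. Thus $f\le v$ on $[0,1)$, and by
continuity $f(1)\le v$.
\end{proof}

\subsection{Polynomially Many Orders Suffice}

\begin{theorem}[Finitely many states]\label{thm:finite}
Suppose $\pi$ and $\bar\pi$ differ in at most $n$ states. Then
\[
V^{\bar\pi}(\rho)\le\max_{0\le k\le K}V_k^\pi(\bar\pi)+\eps
\qquad\text{for}\quad K=O\big(Hn\log(Hn)+H\log(1/\eps)\big).
\]
In particular, \eqref{eq:dom} holds for every policy class with this $K$ and
$n=|\Scal|$.
\end{theorem}

The proof is in Appendix~\ref{app:tabular}. The poles of $f$ that cause
divergence stay away from the positive axis, so each can be cancelled by a
probability polynomial of degree $O(H)$.

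\begin{remark}(Deterministic dynamics)\label{rem:det}
With deterministic transitions and one start state, let $\bar\pi$ follow a
deterministic optimal policy on the first $\lceil H\log(H/\eps)\rceil$ states
of its trajectory, and follow $\pi$ elsewhere. Then $\bar\pi$ is
$\eps$-optimal. So order $\widetilde O(H^2)$ suffices for the tabular class,
whatever the number of states.
\end{remark}

\subsection{A Lower Bound: No Single Order Suffices}

One might expect a single Taylor model of very high order to be enough. It is
not.

\begin{proposition}[Failure of every fixed order]\label{prop:single}
Let $\gamma\ge3/4$ and let $\Pi$ be the tabular class. There is an MDP with two
actions and at most six states, and a policy $\pi$, such that
$V^\star(\rho)-V^\pi(\rho)\ge H/8$ and $G_k(\pi)=0$ for every odd $k$. The same
statement holds with ``even'' in place of ``odd''.
\end{proposition}

\begin{proof}
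From the start state $s_0$, action $a_0$ leads to an absorbing state with
reward $1/2$, and $a_1$ leads to $s_1$. At $s_1$, action $a_0$ stays put and
$a_1$ leads to an absorbing state with reward $1$. Other rewards are $0$. Let
$\pi$ always play $a_0$. With $u=\bar\pi(a_1|s_0)$ and
$x=(H-1)\bar\pi(a_1|s_1)$,
\[
V^{\bar\pi}(s_0)-V^\pi(s_0)=\gamma Hu\Big(\frac x{1+x}-\frac12\Big).
\]
The maximum is $\gamma H(\gamma-\frac12)$. The model of order $k$ replaces
$\frac x{1+x}$ by $\frac x{1+x}\big(1-(-x)^{k-1}\big)$. For odd $k$, this is at
most $1/2$ when $x\le1$ and at most $0$ when $x>1$. So $G_k(\pi)=0$.

For even $k$, insert a state $s'$ between $s_0$ and $s_1$. At $s'$, action
$a_1$ leads to $s_1$ and $a_0$ leads to an absorbing state with reward $0$.
Change the reward $1/2$ to $\gamma/2$. With $u'=\bar\pi(a_1|s')$, the
difference becomes $\gamma^2Hu\big(u'\frac x{1+x}-\frac12\big)$, and the
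exponent $k-1$ becomes $k-2$. Finally, $\gamma^2(\gamma-\frac12)\ge1/8$.
\end{proof}

Consequently, any method that maximizes a Taylor model of fixed order, minus a
penalty for moving, has an $H/8$-suboptimal fixed point. This holds for every
order and every strength of the penalty.

\section{Restricted Policy Classes and the Dimension-free Order}\label{sec:main}

We now remove the dependence on the number of states. Let $K^\star(\gamma,\eps)$
be the smallest $K$ such that \eqref{eq:dom} holds for all finite MDPs with
discount $\gamma$, all convex classes $\Pi$ and all $\pi\in\Pi$. It is not
clear in advance that $K^\star$ is finite.

\subsection{Dimension-free Gradient Domination}

\begin{theorem}[A universal average of Taylor models]\label{thm:upper}
There is a probability polynomial $p$, depending only on $\gamma$ and $\eps$,
of degree
\[
K\le\exp\Big(\bpi^2\sqrt{H/8}+O\big(H^{1/4}\log^2H\big)\Big)\log\frac1\eps,
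\]
such that for every MDP with discount $\gamma$ and all policies $\pi,\bar\pi$,
\[
\Big|V^{\bar\pi}(\rho)-\sum_{k=0}^Kp_kV_k^\pi(\bar\pi)\Big|\le\eps .
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. An average is at most a maximum, so
we obtain the following.

\begin{corollary}[Agnostic gradient domination]\label{cor:agnostic}
With this $K$, inequality \eqref{eq:dom} holds for every MDP, every class $\Pi$
and every $\pi\in\Pi$. Moreover, any maximizer over $\Pi$ of
$\sum_kp_kV_k^\pi$ has value within $2\eps$ of the best value in $\Pi$.
\end{corollary}

\begin{remark}(A two-sided certificate)
An individual $G_k$ can be large at an optimal policy. The improvement
predicted by the averaged model is always within $\eps$ of the true
suboptimality, so it is small exactly when $\pi$ is nearly optimal in $\Pi$.
\end{remark}

\subsection{Log-linear Policy Classes}

The same method applies to derivatives in the parameters of a log-linear class,
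$\pi_\theta(a|s)\propto\exp(\theta\cdot\phi_{s,a})$. Let $V_k^\theta(\bar\theta)$
be the Taylor polynomial of order $k$ of the value at $\theta$, evaluated at
$\bar\theta$. We make no assumption on how well the features fit the value
functions.

\begin{theorem}[Log-linear policies]\label{thm:loglinear}
Let $BW\ge1$ and $D=BW\sqrt{H+1}$. There is a probability polynomial $p$,
depending only on $\gamma$, $BW$ and $\eps$, of degree at most
$\exp\big(\bpi D/\sqrt8+O(\sqrt D\log^2D)\big)\log(1/\eps)$, such that
\[
\Big|V^{\pi_{\bar\theta}}(\rho)-\sum_kp_kV_k^\theta(\bar\theta)\Big|\le\eps
\]
whenever $\|\phi_{s,a}\|_2\le B$ for all $s,a$ and $\|\bar\theta-\theta\|_2\le W$.
\end{theorem}

\subsection{A Lower Bound: Exponentially Many Vanishing Derivatives}

Consider two actions and the simplest restricted class, in which $\pi_z$ plays
$a_1$ with probability $z\in[0,1]$ in every state. We treat a deterministic
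base policy and the uniform one. Define
\[
q_0=\exp\big(-\bpi^2\sqrt{(H-1)/8}\big),\qquad q_{1/2}=\sqrt{q_0}.
\]

\begin{theorem}[Exactly flat suboptimal policies]\label{thm:lower}
Let $z_0\in\{0,1/2\}$ and $K\ge1$. There is an MDP with two actions,
deterministic transitions, one start state and $O\big((KH\log H)^2\big)$
states, for which $f(z)=V^{\pi_z}(\rho)$ satisfies
\[
f'(z_0)=\dots=f^{(K)}(z_0)=0
\qquad\text{and}\qquad
f(1)-f(z_0)\ge\frac H{32}\exp\big(-10(K+1)q_{z_0}\big).
\]
\end{theorem}

In this MDP, $G_k(\pi_{z_0})=0$ for all $k\le K$. Taking $z_0=0$ gives
$K^\star+1\ge\frac1{10q_0}\log\frac H{32\eps}$. Together with
Corollary~\ref{cor:agnostic}, this answers our third question.

\begin{corollary}[The sharp order]
As $H\to\infty$, uniformly in $0<\eps\le1/2$,
\[
K^\star(\gamma,\eps)=\exp\Big(\Big(\frac{\bpi^2}{\sqrt8}+o(1)\Big)\sqrt H\Big)\log\frac1\eps .
\]
\end{corollary}

\begin{remark}(Why the horizon is the wrong guess)
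Rewards received at time $t$ contribute at most $\gamma^t$ to the value, but
their weight in the $k$th derivative can grow like $t^k$. Trajectories that are
irrelevant to the value can therefore cancel the derivatives of those that
matter. The two theorems determine how long this cancellation can last.
\end{remark}

\begin{remark}(Log-linear policies)
With $\phi_{s,a_1}=1$ and $\phi_{s,a_0}=0$, the value is
$f(e^\theta/(1+e^\theta))$. The case $z_0=1/2$ thus gives a one-dimensional
log-linear class in which the usual initialization $\theta=0$ is
$\Omega(H)$-suboptimal and has $e^{\Omega(\sqrt H)}$ vanishing derivatives.
\end{remark}

\citet[Remark 4.3]{aklm} note that their lower bound is not information
theoretic. Exact vanishing yields a bound that is. An \emph{oracle of order
$K$} returns the value and its first $K$ derivative tensors at a queried
parameter. By Corollary~\ref{cor:agnostic}, one query of order $e^{O(\sqrt H)}$
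determines a policy within $1$ of the best in any state aggregation class,
whatever its dimension. At a smaller order, still exponential in $\sqrt H$,
dimension-free deterministic optimization is impossible.

\begin{corollary}[Query lower bound]\label{cor:queries}
Let $2\le K+1\le1/(10q_{1/2})$. Consider two-action MDPs whose states are
aggregated into $d$ groups, where $\theta_i\in[0,1]$ is the probability of
$a_1$ in group $i$. For every deterministic algorithm that accesses the MDP
through $N\le d/(90H)-1$ queries of order $K$, there is an MDP on which its
output is at least $H/180$ worse than the best policy in the class.
\end{corollary}

See Appendix~\ref{app:main} for the proof.

\subsection{Analysis}\label{sec:analysis}

We first construct probability polynomials that are small on a prescribed set.
We then derive the two upper bounds, and finally prove the lower bound.

\subsubsection{The Positive Weights Lemma}

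By Lemma~\ref{lem:avg}, we need $p(1/z)$ to be small on $\mathcal C$. The curve
$1/\mathcal C$ reaches modulus about $2H$, and the point $1$ can be joined to
infinity only through a narrow channel around the positive axis. So $p$ must do
all of its growing inside this channel. In the next lemma, $\mathcal I$
measures the length of the channel relative to its width.

\begin{lemma}[Positive weights]\label{lem:weights}
Let $\omega_0,\tau,\delta,\eta\in(0,1]$. Let $R$ be an increasing, continuously
differentiable function on $[\omega_0,\bpi]$ with $R(\omega_0)=e^{-\tau}$. Put
\[
\Lambda=\big\{\lambda\in\mathbb C:|\lambda|\le R(\max\{|\arg\lambda|,\omega_0\})\big\},
\]
\[
\mathcal I=\frac{\bpi}2\int_{\omega_0}^{\bpi}\frac{R'(t)}{tR(t)}\,dt,
\qquad
L=(1+\delta)^2\mathcal I+2+\frac2\delta\log^2\frac4{\delta\omega_0}.
\]
There is a probability polynomial $p$ with $|p|\le\eta$ on $\Lambda$ and with
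degree $O\big(\tau^{-2}Le^L(L+\log\frac1{\tau\eta})\big)$.
\end{lemma}

\begin{proof}
\emph{The weights.} Let $\omega_j=\min\{\bpi,\omega_0(1+\delta)^j\}$, and let
$n$ be the first index with $\omega_n=\bpi$. Put $\xi_j=\log R(\omega_j)$ for
$j<n$, and $\xi_n=1+\log R(\bpi)$. Thus $\xi_0=-\tau$. For $0\le j<n$, let
\[
\beta_j=\frac{2\omega_j}{\bpi(1+\delta)},\qquad
\alpha_j=\beta_j-\beta_{j-1},\qquad\text{with }\beta_{-1}=0 .
\]
The $\alpha_j$ are positive and sum to at most $2$. For a number $m\ge1$ to be
chosen, define scales $m_0\le y_0\le m_1\le y_1\le\cdots$ by
\[
m_0=m,\qquad y_j=m_j\exp\frac{\xi_{j+1}-\xi_j}{\beta_j},\qquad
m_{j+1}=\frac{4y_j}{\delta\omega_0},
\]
and let $Y=y_{n-1}$. Define an analytic function $\Psi$ on $\Re u>-m$ by
\[
\Psi(0)=0,\qquad\Psi'(u)=\xi_0+\sum_{j<n}\alpha_j\log(1+u/m_j).
\]
The unnormalized weights are $w_k=e^{-\Psi(k+1/2)}>0$. Write
$w(\lambda)=\sum_{k\ge0}w_k\lambda^k$.

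For $t\in[\omega_j,\omega_{j+1}]$ we have
$1/\beta_j\le\bpi(1+\delta)^2/(2t)$. Hence
$\sum_j(\xi_{j+1}-\xi_j)/\beta_j\le(1+\delta)^2\mathcal I+2$, where the last
term accounts for the extra $1$ in $\xi_n$. Also
$n-1\le\frac2\delta\log(\bpi/\omega_0)$. Therefore
\begin{equation}\label{eq:Y}
Y\le me^L .
\end{equation}

\emph{Two estimates on $\Psi'$.} For $0\le y\le y_j$,
\begin{equation}\label{eq:im}
\Im\Psi'(iy)=\sum_l\alpha_l\arctan\frac y{m_l}
\le\frac{\bpi}2\beta_j+\frac{2y_j}{m_{j+1}}
=\frac{\omega_j}{1+\delta}+\frac{\delta\omega_0}2\le\omega_j .
\end{equation}
For $\Re u\ge0$ we have $|1+u/m_l|\ge\max\{1,|u|/m_l\}$, so
$\Re\Psi'(u)\ge\xi_0$. If in addition $|u|\ge y_j$, then
\begin{equation}\label{eq:re}
\Re\Psi'(u)\ge\xi_0+\sum_{l\le j}\alpha_l\log\frac{y_j}{m_l}
\ge\xi_0+\sum_{l\le j}\alpha_l\sum_{l'=l}^j\frac{\xi_{l'+1}-\xi_{l'}}{\beta_{l'}}
=\xi_{j+1}.
\end{equation}
In particular, $\Re\Psi'(u)\ge\xi_n$ when $\Re u\ge Y$.

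\emph{The bound $|w|\le20Y$ on $\Lambda$.} For real $x\ge0$, these estimates
give $e^{x\xi_0-\Psi(x)}\le\min\{1,e^{Y-x}\}$. So if $|\lambda|\le e^{\xi_0}$,
then $|w(\lambda)|\le w(e^{\xi_0})\le e^{1/2}\cdot4Y\le7Y$.

Any other $\lambda\in\Lambda$ can be written, after conjugation if necessary,
as $\lambda=e^{\xi+i\omega}$ with $\omega\in[\omega_j,\omega_{j+1}]$ for some
$j<n$. Then $\xi_0<\xi\le\min\{\xi_{j+1},\xi_n-1\}$. Let
$h(u)=\exp\big(u(\xi+i\omega)-\Psi(u)\big)$. We integrate
$h(u)/(1+e^{2\bpi iu})$ around the half-strip $\Re u\ge0$, $|\Im u|\le y_j$.
The poles inside are the points $k+1/2$, so the integral equals
\[
-\sum_{k\ge0}h(k+1/2)=-e^{(\xi+i\omega)/2}\,w(\lambda).
\]
To justify this, close the contour at a large integer value of $\Re u$. The
denominator is at least $1$ there, and $\log|h|$ decreases at rate at least $1$
along horizontal lines once $\Re u\ge Y$.

The upper half of the contour runs from $0$ to $iy_j$ and then to the right. On
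its vertical part, $\frac d{dy}\log|h(iy)|=\Im\Psi'(iy)-\omega\le0$ by
\eqref{eq:im}. On its horizontal part,
$\frac d{dx}\log|h(x+iy_j)|=\xi-\Re\Psi'(x+iy_j)$. By \eqref{eq:re}, this is at
most $0$, and it is at most $-1$ for $x\ge Y$. Since $h(0)=1$, we get
$|h(u)|\le\min\{1,e^{Y-\Re u}\}$ on the upper half. There we also have
$|1+e^{2\bpi iu}|\ge1/2$, because $y_j\ge1$.

For $u$ on the upper half, the mirror point $\bar u$ satisfies
\[
|h(\bar u)|=e^{2\omega\Im u}|h(u)|,\qquad
|1+e^{2\bpi i\bar u}|\ge\tfrac12e^{2\bpi\Im u}.
\]
As $\omega\le\bpi$, the integrand is at most $2\min\{1,e^{Y-\Re u}\}$ in modulus
on both halves. The integral is thus at most $4(y_j+Y+1)\le12Y$ in modulus.
Since $\xi>-1$, we obtain $|w(\lambda)|\le20Y$.

\emph{Truncation and normalization.} Let $K=\lceil Y(\xi_n-\xi_0)\rceil$, so
that $K\ge Y$. For $x\ge Y$ we have $\Psi(x)\ge Y\xi_0+(x-Y)\xi_n$, and hence
$e^{-\Psi(x)}R(\bpi)^x\le e^{K-x}$. As $R(\bpi)\ge e^{-1}$, it follows that
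$\sum_{k>K}w_kR(\bpi)^k\le1$. The truncation
$\widetilde w(\lambda)=\sum_{k\le K}w_k\lambda^k$ therefore satisfies
$|\widetilde w|\le21Y$ on $\Lambda$.

On the other hand, $\Psi'(x)\le-\tau+2x/m$ for $x\ge0$, so
$\Psi(x)\le-\tau^2m/4+(x-\tau m/2)^2/m$. The term $k=\lfloor\tau m/2\rfloor\le K$
alone gives $\widetilde w(1)\ge\frac12e^{\tau^2m/4}$. Let
$p=\widetilde w/\widetilde w(1)$. By \eqref{eq:Y}, on $\Lambda$ we have
\[
|p|\le42\,m\,e^{L-\tau^2m/4}\le336\,\tau^{-2}e^{L-\tau^2m/8}.
\]
The right side equals $\eta$ for $m=8\tau^{-2}\log\big(336e^L/(\tau^2\eta)\big)$.
Finally $\xi_n-\xi_0\le1+2\mathcal I\le2L$, so $K=O(Lme^L)$.
\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:upper} and \ref{thm:loglinear}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:weights} with $R=R_H$, $\omega_0=1/(2H)$,
$\delta=H^{-1/4}$ and $\eta=\eps/(8H^3)$. By \eqref{eq:tip},
$1/(4H)\le\tau\le1$. Moreover,
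\[
\mathcal I\le\frac{\bpi}2\int_0^\infty\frac{2\,dt}{2/H+t^2}=\bpi^2\sqrt{H/8}.
\]
So $L\le\bpi^2\sqrt{H/8}+O(H^{1/4}\log^2H)$, and the degree is as claimed.

By \eqref{eq:R}, $|p(1/z)|\le\eta$ on $\mathcal C$. This ellipse has length at
most $2\bpi$. On it, $|z|$ and $|z-1|$ are both at least $1/(2H)$, and one of
them is at least $1/2$. Writing the residues in Lemma~\ref{lem:avg} as an
integral over $\mathcal C$ bounds the error by $2H^2\cdot4H\cdot\eta=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglinear}]
Let $\pi_z=\pi_{\theta+z(\bar\theta-\theta)}$ and define $f$ by \eqref{eq:f}.
Put $b=\sqrt2/D<1$. For $|\Im z|\le b$, each term of the softmax denominator
has argument at most $\sqrt{2/(H+1)}$ in absolute value, and the cosine of this
angle is at least $H/(H+1)$. Hence $\sum_a|\pi_z(a|s)|\le1+1/H$. As in
Lemma~\ref{lem:ellipse}, $f$ is analytic on this strip and bounded by $2H^2$.
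Lemma~\ref{lem:avg} applies to $f$ without change.

Let $\delta=D^{-1/2}$, and integrate over the boundary of
$\{|\Im z|\le b,\ |z|\le1+\delta\}$. On this contour,
$1/|z|\le\max\{|\arg z|/b,\ 1/(1+\delta)\}$. We may therefore use
Lemma~\ref{lem:weights} with $R(\omega)=\omega/b$, $\omega_0=b/(1+\delta)$ and
$\tau=\log(1+\delta)$. Here
$\mathcal I\le\bpi/(2\omega_0)=(1+\delta)\bpi D/\sqrt8$, so
$L\le\bpi D/\sqrt8+O(\sqrt D\log^2D)$. On the contour, $|z|\ge b$ and
$|z-1|\ge\min\{b,\delta\}$. Since $H\le D^2$, the error is $O(D^6\eta)$, and it
remains to take $\eta$ to be a small multiple of $\eps/D^6$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

The main step is a converse to Lemma~\ref{lem:ellipse}. It writes an analytic
function on $E$ as a discounted sum of bounded rewards that depend only on the
time $t$ and on the number $j$ of times that $a_1$ has been played.

\begin{lemma}[Analytic functions as values]\label{lem:realize}
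Let $F$ be analytic near $\overline E$ and real on $[0,1]$. There are real
numbers $c_{t,j}$ with
$|c_{t,j}|\le\frac\gamma{\bpi}\oint_{\partial E}|F(\zeta)|\,|d\zeta|$ such that
\begin{equation}\label{eq:bern}
F(z)=\sum_{t\ge0}\gamma^t\sum_{j=0}^tc_{t,j}\binom tjz^j(1-z)^{t-j}
\qquad\text{for all }z\in E.
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in\partial E$, let $e_1=|\zeta|/\zeta$ and
$e_0=|1-\zeta|/(1-\zeta)$. These have modulus one, and
$e_1\zeta+e_0(1-\zeta)=1/\gamma$. It follows that
\[
1-\gamma\big(e_1z+e_0(1-z)\big)=\gamma(e_1-e_0)(\zeta-z).
\]
For $z\in E$ we have $\gamma|e_1z+e_0(1-z)|\le\gamma\sigma(z)<1$. So, uniformly
in $\zeta$,
\[
\frac1{\zeta-z}=\gamma(e_1-e_0)\sum_{t\ge0}\gamma^t\big(e_1z+e_0(1-z)\big)^t .
\]
Cauchy's formula and the binomial theorem give \eqref{eq:bern} with
\[
c_{t,j}=\frac\gamma{2\bpi i}\oint_{\partial E}F(\zeta)\,(e_1-e_0)\,e_1^je_0^{t-j}\,d\zeta .
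\]
These numbers obey the stated bound, and they are real by conjugation symmetry.
\end{proof}

We will use two conformal maps from $E$ onto the unit disc. Let $\chi$ satisfy
$\chi(1)=0$ and $\chi'(1)>0$, and let $\psi$ satisfy $\psi(z_0)=0$ and
$\psi'(z_0)>0$. By symmetry, both are real and increasing on the real axis.
Both extend analytically across the analytic curve $\partial E$. The following
estimates are proved in Appendix~\ref{app:main}.

\begin{lemma}[Conformal estimates]\label{lem:conformal}
We have $\chi'(1)\ge\gamma H/2$ and $\psi(1)\ge\exp(-10q_{z_0})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F=\chi'\psi^{K+1}/(8\gamma)$. This function has a zero of order $K+1$ at
$z_0$. By Lemma~\ref{lem:conformal},
\[
F(1)\ge\frac H{16}\exp\big(-10(K+1)q_{z_0}\big).
\]
On $\partial E$ we have $|\psi|=1$ and $\oint|\chi'|\,|d\zeta|=2\bpi$. So
Lemma~\ref{lem:realize} applies with $|c_{t,j}|\le1/4$.

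We now truncate the series while keeping the zero at $z_0$ exact. Let $F_T$ be
the sum of the terms with $t\le T$ in \eqref{eq:bern}, where $T\ge K$. When
$\sigma(z)\le1+1/(2H)$, we have $\gamma\sigma(z)\le1-1/(2H)$, and so
$|F(z)-F_T(z)|\le He^{-T/(2H)}$. This region contains the point $1$ and the
disc of radius $1/(4H)$ about $z_0$. Let $U(z)=\sum_{k\le K}u_k(z-z_0)^k$ be the
Taylor polynomial of $F-F_T$ at $z_0$. Cauchy's estimate gives
$|u_k|\le H(4H)^ke^{-T/(2H)}$. Since $F(1)\ge\frac H{16}e^{-10(K+1)}$, some
$T=O(KH\log H)$ ensures that
\[
\gamma^{-k}|u_k|\le\tfrac14\ \text{ for all }k\le K,
\qquad|F(1)-F_T(1)|+|U(1)|\le\tfrac12F(1).
\]
Then $F_T+U$ vanishes at $z_0$ along with its first $K$ derivatives, and its
value at $1$ is at least $F(1)/2$.

Because $z-z_0=(1-z_0)z-z_0(1-z)$, the polynomial $F_T+U$ again has the form
\eqref{eq:bern}, with $t\le T$. Its coefficients are
\[
c'_{t,j}=c_{t,j}+\gamma^{-t}u_t(1-z_0)^j(-z_0)^{t-j}\in[-\tfrac12,\tfrac12],
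\]
where $u_t=0$ for $t>K$.

The MDP has states $(t,j)$ for $0\le j\le t\le T$, and one absorbing state. It
starts at $(0,0)$. From $(t,j)$ with $t<T$, action $a_1$ leads to $(t+1,j+1)$
and $a_0$ leads to $(t+1,j)$. At $t=T$ both actions lead to the absorbing
state. The reward is $\frac12+c'_{t,j}$ at $(t,j)$ and $\frac12$ at the
absorbing state. Under $\pi_z$ the count at time $t$ is binomial, so
$f=H/2+F_T+U$.
\end{proof}

\section{Discussion}

Distribution mismatch and approximation error are limitations of low-order
information. The derivatives at any one policy determine the values of all
policies to within $\eps$, through a fixed positive average, and the number of
derivatives required does not depend on the size of the MDP. That number is
exponential in $\sqrt H$, with leading constant $\bpi^2/\sqrt8$. For general
policy classes, no gradient domination inequality of order polynomial in the
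horizon can therefore hold without further assumptions.

We have not determined the order for the tabular class alone. Our lower bound
ties the policy across states, and a Taylor model that may vary each state
separately can detect more. A chain that requires $k+1$ consecutive deviations
from a deterministic policy shows that order $\Omega(H\log(H/\eps))$ is needed
in the tabular case. Theorems~\ref{thm:finite} and \ref{thm:upper} give upper
bounds, and Remark~\ref{rem:det} gives $\widetilde O(H^2)$ for deterministic
dynamics. Whether an order polynomial in $H$ suffices for all tabular MDPs is
open. We also have not shown that the exponent in Theorem~\ref{thm:loglinear}
is sharp, or that Corollary~\ref{cor:queries} extends to randomized algorithms.

\appendix

\section{Proofs for Section~\ref{sec:tabular}}\label{app:tabular}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $M=\gamma(P_1-P_0)(I-\gamma P_0)^{-1}$ and
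$g(s)=\sum_a\bar\pi(a|s)A^\pi(s,a)$. Then
$I-\gamma P_z=(I-zM)(I-\gamma P_0)$ and $r_z-(I-\gamma P_z)V^\pi=zg$. Hence
\begin{equation}\label{eq:resolvent}
f(z)=V^\pi(\rho)+zH\,(d^\pi_\rho)^\top(I-zM)^{-1}g .
\end{equation}
The rows of $M$ and the entries of $g$ vanish at states where the two policies
agree. So we may restrict \eqref{eq:resolvent} to the remaining states, and
assume that there are exactly $n\ge1$ of them. We have $\|M\|_\infty\le2H$ and
$\|g\|_\infty\le H$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$, with multiplicity.
If $\lambda_l\ne0$, then $I-\gamma P_z$ is singular at $z=1/\lambda_l$. This
point therefore lies outside $\mathcal C$, and \eqref{eq:R} gives
$|\lambda_l|\le R_H(|\arg\lambda_l|)$.

Choose $\varrho\in[1-\frac1{4H},1-\frac1{8H}]$ at distance at least $1/(32Hn)$
from every $|\lambda_l|$. This is possible because the excluded intervals have
total length at most $1/(16H)$. If $|\lambda_l|>\varrho$, then \eqref{eq:tip}
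forces $|\arg\lambda_l|>1/(2H)$. For such $l$, let
$k_l=\lceil\bpi/(2|\arg\lambda_l|)\rceil=O(H)$. Then
$\Re\lambda_l^{k_l}\le0$, so
\[
p^{(l)}(\lambda)=\big(\lambda^{k_l}-\lambda_l^{k_l}\big)\big(\lambda^{k_l}-\bar\lambda_l^{k_l}\big)
\]
has nonnegative coefficients. For an integer $m\ge0$, define
\[
p(\lambda)=\lambda^m\prod_{l:\,|\lambda_l|>\varrho}\frac{p^{(l)}(\lambda)}{p^{(l)}(1)} .
\]
This is a probability polynomial of degree $m+O(Hn)$.

The factor $p(1/z)$ cancels every pole of $f$ in the disc $|z|\le1/\varrho$. So
the residues in Lemma~\ref{lem:avg} can be computed by integrating over the
circle $|z|=1/\varrho$. On this circle,
\[
|p(1/z)|\le\varrho^m\le e^{-m/(8H)},\qquad|z-1|\ge\frac1{8H},\qquad
|\det(I-zM)|\ge(32Hn)^{-n}.
\]
Each cofactor of $I-zM$ is at most $(1+4H)^{n-1}$ in modulus, so
$|f(z)|\le(Hn)^{O(n)}$ by \eqref{eq:resolvent}. The error in
Lemma~\ref{lem:avg} is thus at most $(Hn)^{O(n)}e^{-m/(8H)}$. It is below
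$\eps$ for some $m=O(Hn\log(Hn)+H\log(1/\eps))$. Bounding the average by the
maximum completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:conformal}]
By Koebe's quarter theorem applied to $\chi^{-1}$, the set $E$ contains the open
disc of radius $1/(4\chi'(1))$ about $1$. The point $1+1/(2\gamma H)$ lies on
$\partial E$. Hence $\chi'(1)\ge\gamma H/2$.

For the second claim, the Schwarz lemma gives $\psi(1)\ge|\mathcal B(1)|$ for
every analytic map $\mathcal B$ from $E$ to the unit disc with
$\mathcal B(z_0)=0$. We construct such a map. Let $\cosh b=1/\gamma$ with $b>0$.
Since $\cosh b\ge1+b^2/2$, we have $b\le\sqrt{2/(H-1)}$. The substitution
$z=\sin^2(u/2)$ satisfies $\sigma(z)=\cosh(\Im u)$. It identifies analytic
functions on $E$ with even, $2\bpi$-periodic analytic functions on the strip
$|\Im u|<b$. The point $z=1$ corresponds to $u=\bpi$. The point $z_0$
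corresponds to $u_0=0$ if $z_0=0$, and to $u_0=\bpi/2$ if $z_0=1/2$. Define
\[
\mathcal B=\prod_{l\in\mathbb Z}\left[
\tanh\frac{\bpi(u-u_0-2\bpi l)}{4b}\,\tanh\frac{\bpi(u+u_0-2\bpi l)}{4b}\right].
\]
Each bracket has modulus less than one on the strip, and the brackets tend to
one geometrically as $|l|\to\infty$, locally uniformly in $u$. The product is
even and periodic, and it vanishes at $u_0$.

At $u=\bpi$, the numbers $|u\pm u_0-2\bpi l|$ form four progressions with step
$2\bpi$, each starting at $\bpi-u_0$ or higher. Let $q=q_{z_0}$. The bound on
$b$ and the assumption $H\ge2$ give
\[
e^{-\bpi(\bpi-u_0)/(2b)}\le q\le0.18,\qquad e^{-\bpi^2/b}\le0.001 .
\]
Using $-\log\tanh x\le2e^{-2x}/(1-e^{-2x})$ for $x>0$, we conclude that
\[
-\log|\mathcal B(1)|\le\frac{8q}{(1-0.18)(1-0.001)}\le10q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
Take the MDP and the function $f$ of Theorem~\ref{thm:lower} with $z_0=1/2$.
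Then $f(1/2)=H/2$ and $f(1)-f(1/2)\ge H/(32e)\ge H/90$. By the policy gradient
formula, $|f'|\le H^2$ on $[0,1]$.

For $v\in[-1,1]^d$, define a new MDP as follows. Append to the state a group
index $i\in\{1,\dots,d\}$, drawn uniformly and independently at each step. In
group $i$, action $a_1$ increments the count $j$ with probability $(1+v_i)/2$,
and $a_0$ increments it with probability $(1-v_i)/2$. The increments are
independent across steps, so the value of $\theta$ is $f(z(\theta))$, where
\[
z(\theta)=\frac12+\frac1d\sum_iv_i\Big(\theta_i-\frac12\Big).
\]

Run the algorithm, and answer each query with value $H/2$ and zero derivatives.
Let $\theta^{(1)},\dots,\theta^{(N)}$ be its queries and $\theta^{(N+1)}$ its
output. The conditions $z(\theta^{(l)})=1/2$ are $N+1$ homogeneous linear
equations in $v$. Let $v$ be a vertex of the polytope that they cut out of
$[-1,1]^d$. For this $v$, all the answers were correct, and the output has
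value $H/2$.

At least $d-N-1$ coordinates of $v$ equal $\pm1$. So some $\theta\in[0,1]^d$
has $z(\theta)\ge1-(N+1)/(2d)\ge1-1/(180H)$. Its value is at least
$f(1)-H/180\ge H/2+H/180$.
\end{proof}

\end{document}
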